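# How Many Measurements Does Nuclear-Plus-ℓ₁ Minimization Need to Recover Low-Rank and Sparse Matrices?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $N\times N$ matrix $M=L+S$ from linear measurements, where $L$ has rank at most $r$ and uniformly bounded singular vectors, and $S$ has at most $K$ nonzero entries in arbitrary positions. The model has $O(Nr+K)$ parameters, and its standard convex relaxation minimizes $\|L\|_*+\lambda\|S\|_1$. For $K\le cN^2/(r^3\log N)$, we prove that the number of measurements this relaxation needs to recover every such $M$ exactly is of order

$$Nr+Kr^2,$$

up to one logarithmic factor. The lower bound holds for every measurement operator and every weight $\lambda$. The upper bound holds for Gaussian operators and is stable under noise. We also show that, with the customary weight $\lambda=N^{-1/2}$, recovering all matrices with $O(N\log N)$ nonzero entries takes at least $N^2/64$ measurements. These results disprove a published near-optimal guarantee for the relaxation.

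## 1 Introduction

Compressive acquisition aims to make the number of measurements follow the complexity of a signal rather than its size. For matrices, three models are basic.

**Sparse matrices:** An $N\times N$ matrix with $K$ nonzero entries is recovered by $\ell_1$ minimization from $O(K\log N)$ Gaussian measurements, wherever the entries lie [2].

**Low-rank matrices:** A matrix of rank $r$ is recovered by nuclear norm minimization from $O(Nr\log N)$ Gaussian measurements [7].

**Sums of the two:** Waters, Sankaranarayanan and Baraniuk [10] proposed recovering $M=L+S$ from $y=\mathcal A(M)+e\in\mathbb R^p$ by solving

$$\text{(P1)}\qquad \min\ \|y-\mathcal A(L+S)\|_2\quad\text{subject to}\quad \operatorname{rank}(L)\le r,\ \ \|S\|_0\le K .$$

In their model, the singular vectors of $L$ are uniformly bounded and the support of $S$ is arbitrary. They suggest taking $p$ to be a small multiple of the number of parameters. In their experiments, their greedy algorithm SpaRCS recovers $M$ better than tuned convex methods.

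The natural route to a rigorous guarantee in this model is the convex relaxation

$$\text{(P2)}\qquad \min\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad \|y-\mathcal A(L+S)\|_2\le\epsilon ,$$

known as compressive principal component pursuit [11]. Each of its two norms is nearly optimal for its own structure, so one might expect the two measurement counts to add.

Our main contribution is to show that they do not, and to determine the correct count. For $K\le cN^2/(r^3\log N)$, with the best operator and the best weight, (P2) needs between $c(Nr+Kr^2)$ and $C(Nr+Kr^2)\log N$ measurements. For example, take $r=N^{1/5}$ and $K=N^{6/5}$. Up to logarithms, $N^{6/5}$ measurements determine $M$, while $N^{8/5}$ are necessary and sufficient for (P2).

The lower bounds require no complexity assumption. They concern exact recovery by (P2), and hence any error bound for (P2) that vanishes with the noise. They make no claim about other algorithms or about recovery to a fixed relative accuracy.

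## 2 Background

**Guarantees for (P2):** Wright, Ganesh, Min and Ma [11] showed that $O((Nr+K)\log^2N)$ Gaussian measurements suffice when $L$ is incoherent, its rank is not too large, and $S$ has random support and signs. Gu and Banerjee [4] treat general superpositions under a geometric condition that makes the components identifiable.

The strongest statement we know for arbitrary supports is that of Tanner and Vary [8, Theorems 1 and 3]. It asserts that $O((Nr+K)\log N)$ Gaussian measurements suffice to recover $M$ when $L$ has bounded incoherence and $K\le cN^2/r^2$. Section 4 shows that this assertion is false.

**Nonconvex methods:** Zhang, Wang and Gu [12] obtain $O((Nr+K)\log N)$ measurements for a gradient method. They restrict the number of nonzeros in each row and column of $S$, in terms of the rank and condition number of $L$.

We do not use the convergence statement in [10, Theorem 3.3], because it fails as written. Take $\mathcal A$ to be the identity, $r=K=1$, $L$ with all entries $1/N$, and $S=5e_1e_1^T$. The first low-rank iterate of SpaRCS is the best rank-one approximation of $M$. Its distance from $L$ is at least $3$, while the stated bound is $2.829$.

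**Lower bounds and certificates:** Oymak, Jalali, Fazel, Eldar and Hassibi [6] proved that combinations of the two norms are suboptimal for matrices that are *simultaneously* low-rank and sparse. Our result is a counterpart for sums. Lemma 3.3 adapts their idea of correlating all subgradients with one fixed matrix. It is also a converse to the role played by the Frobenius norm of the certificate in [11, Theorem 4.7]. The new work lies in constructing the hard matrices.

Our upper bound uses the deterministic certificates of [3, 5] as one step. Those require every row and column of $S$ to be sparse. We remove that requirement by certifying a different decomposition of $M$.

**Notation:** We write $\|X\|$ for the spectral norm, and $\|X\|_1,\|X\|_\infty$ for entrywise norms. If $X=U\Sigma V^T$ is a reduced SVD, then $\operatorname{pol}(X)=UV^T$ is its polar factor. The maximizers of $\langle W,X\rangle$ over $\|W\|\le1$ are the matrices $\operatorname{pol}(X)+Z$ with $U^TZ=0$, $ZV=0$ and $\|Z\|\le1$. The polar factor and the projections onto the row and column spaces are continuous on matrices of fixed rank.

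The $a\times b$ all-ones matrix is $J_{a,b}$. Logarithms are to base 2, $N\ge16$, and $c,C$ denote positive absolute constants.

## 3 Convex recovery of low-rank and sparse matrices

### 3.1 The program

**Definition 3.1 (Signal model of [10])** *The class $\mathcal M(r,K,\mu)$ consists of the $N\times N$ matrices $L+S$ such that $\|S\|_0\le K$, $\operatorname{rank}(L)\le r$, and $L$ has a reduced SVD whose singular vectors have entries of magnitude at most $\sqrt{\mu/N}$.*

Throughout, $1\le r\le N$, $1\le K\le N^2$ and $\mu\ge1$. The components need not be identifiable, so we ask only for their sum. We say that (P2) *recovers* $M$ if, for $y=\mathcal A(M)$ and $\epsilon=0$, at least one minimizer satisfies $\widehat L+\widehat S=M$. Lower bounds for this weak notion also apply to unique recovery and to recovery of the pair.

In terms of the sum, (P2) minimizes the norm

$$\|M\|_{(\lambda)}=\min_{L+S=M}\|L\|_*+\lambda\|S\|_1=\max_{W\in\mathcal B_\lambda}\langle W,M\rangle,\qquad \mathcal B_\lambda=\{W:\|W\|\le1,\ \|W\|_\infty\le\lambda\}.$$

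The set of maximizers is the subdifferential, denoted $\partial_\lambda(M)$. We use this notation for matrices of any size, and we put

$$\Lambda=\max\{N,\lambda^{-2}\}.$$

A *random relabeling* multiplies a matrix on the left and right by independent uniformly random signed permutation matrices. It preserves both the norm and the class $\mathcal M(r,K,\mu)$.

### 3.2 Performance guarantees

Recovery requires a subgradient in the range of $\mathcal A^*$. This is unlikely when all subgradients are large in a common direction.

**Definition 3.2 (Level)** *A matrix $M$ has level $\rho>0$ at $\lambda$ if there is a $Y$ with $\|Y\|_F=1$ such that $\langle W,Y\rangle\ge\rho$ for all $\lambda'\in[\lambda,1.05\lambda]$ and all $W\in\partial_{\lambda'}(M)$.*

If $M$ has level $\rho$, then so does any block diagonal matrix $M\oplus M'$, because the diagonal blocks of a subgradient are subgradients of the blocks. In particular, we may pad with zeros.

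**Lemma 3.3** *Let $M\in\mathbb R^{N\times N}$ have level $\rho$ at $\lambda$, and let $\mathcal A:\mathbb R^{N\times N}\to\mathbb R^p$ be linear. The probability that (P2) recovers a random relabeling of $M$ for some weight in $[\lambda,1.05\lambda]$ is at most $2p/(\rho^2\Lambda)$.*

Define

$$P=P(N,r,K)=\min\Big\{N^2,\ \ Nr+\min\big\{Kr^2,\ N\sqrt{Kr/\log N}\big\}\Big\}.\tag{1}$$

**Theorem 3.4 (Lower bound)** *For every $\lambda>0$, some $M\in\mathcal M(r,K,16)$ has a level $\rho$ at $\lambda$ with $\rho^2\Lambda\ge cP$. Consequently, for every operator with $p$ measurements, (P2) with weight $\lambda$ recovers a random relabeling of $M$ with probability at most $Cp/P$.*

The law of a Gaussian operator is invariant under relabeling. For such an operator, the same probability bound therefore holds for the fixed matrix $M$.

We say that $\mathcal A$ is an *$(R,K')$-isometry* if $\frac12\|X\|_F\le\|\mathcal A(X)\|_2\le\frac32\|X\|_F$ whenever $X$ is the sum of a matrix of rank at most $R$ and a matrix with at most $K'$ nonzero entries.

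**Theorem 3.5 (Upper bound)** *Suppose that*

$$K\le\frac{N^2}{(4\cdot10^4)^2(\mu r)^3},\qquad \lambda=\frac1{400\sqrt{\mu rK}},$$

*and that $\mathcal A$ is a $(Cr,C\mu Kr^2)$-isometry. Then for every $M\in\mathcal M(r,K,\mu)$ and every $y=\mathcal A(M)+e$ with $\|e\|_2\le\epsilon$, every minimizer of (P2) satisfies*

$$\|\widehat L+\widehat S-M\|_F\le8\epsilon .$$

*An operator with independent $\mathcal N(0,1/p)$ entries is such an isometry with probability at least $1-2e^{-cp}$ when $p\ge C'(Nr+\mu Kr^2)\log N$, for an absolute constant $C'$.*

The proofs are given in Appendices A and B.

**Origin of the factor $r^2$:** A flat matrix of rank $r$ already forces $p\gtrsim\min\{r/\lambda^2,N^2\}$, so small weights are expensive. In the range of Corollary 4.1 below, we show that nothing is gained by taking $\lambda$ above order $(Kr)^{-1/2}$. This uses three constructions:

1. There is an $n\times n$ matrix with $O(n\log n)$ nonzero entries whose polar factor is nearly a Hadamard matrix. It has level $\sqrt n$ for $\lambda\ge2/\sqrt n$.
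2. There are coherent matrices of rank $t$ whose squared level is of order $\lambda N\sqrt t$, which can far exceed $t$.
3. Any matrix of rank $t\lesssim r$ can be hidden as a Schur complement inside a member of the model, using only $O(t\Lambda/r)$ sparse entries and losing only a constant factor in its level.

## 4 Applications

**Counting parameters:** When $Kr^3\le N^2/\log N$, the inner minimum in (1) equals $Kr^2$, and $P\ge(Nr+Kr^2)/2$. The two theorems then match.

**Corollary 4.1** *Let $K\le cN^2/(r^3\log N)$. Let $p^*$ be the least $p$ for which some operator and some weight make (P2) recover every member of $\mathcal M(r,K,16)$. Then*

$$c\,(Nr+Kr^2)\le p^*\le C\,(Nr+Kr^2)\log N .$$

By contrast, a $(2r,2K)$-isometry makes every minimizer of the noiseless problem (P1) sum to $M$. Such an isometry needs only $O((Nr+K)\log N)$ Gaussian measurements (Appendix B.3). The factor $r^2$ is thus a cost of the relaxation.

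**Customary weights:** Weights used in the literature can perform much worse than the optimal one.

**Corollary 4.2** *Let $K\ge N\log N$ and $\lambda\ge10\sqrt{(\log N)/K}$. If (P2) recovers every matrix with at most $K$ nonzero entries, then $p\ge N^2/64$.*

*Proof.* Here $16\le N^2/\Lambda\le K/\log N$. Lemma A.3 gives a $K$-sparse matrix with $\rho^2\Lambda\ge N^2/32$. Apply Lemma 3.3. ∎

This covers the weight $N^{-1/2}$ of [1, 11] as soon as $K\ge100N\log N$. The randomness of $S$ in [11] therefore cannot be dropped altogether.

It also covers the weight $\sqrt{2r/K}$ of [8, Theorem 3] when $r\ge50\log N$ and $K\ge N\log N$. For $r=N^{1/5}$ and $K=N^{6/5}$, the hypotheses of that theorem hold with $O(N^{6/5}\log N)$ Gaussian measurements, but its conclusion requires $N^2/64$. The counterexample has $L=0$, and a flat low-rank diagonal block may be appended to it. Theorem 3.4 shows that no other weight repairs the statement.

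There is also a simple explicit example. For $N=2^d$, the matrix

$$S=\begin{pmatrix}2&1\\1&0\end{pmatrix}^{\otimes d}$$

has $N^{\log3}$ nonzero entries, and its polar factor is the normalized Walsh–Hadamard matrix $H$. For $\lambda\ge N^{-1/2}$ we get $\partial_\lambda(S)=\{H\}$. The row and column sign changes of $H$ span $\mathbb R^{N\times N}$. Recovering all sign changes of $S$ thus requires all $N^2$ measurements.

**Tuning with knowledge of the answer:** The convex methods in [10] are tuned for best performance. Up to logarithms, even ideal tuning does not help.

**Corollary 4.3** *Let $r,K\ge C\log N$. There is one $M\in\mathcal M(r,K,C\log N)$ with the following property. For every operator with $p$ measurements, the probability that (P2) recovers a random relabeling of $M$ for at least one $\lambda>0$ is at most $Cp\log^4N/P$.*

*Proof.* The norm $\|\cdot\|_{(\lambda)}$ is the nuclear norm for $\lambda\ge1$, and a multiple of the $\ell_1$ norm for $\lambda\le1/N$. It suffices to treat $[1/N,1]$, which is covered by $g=O(\log N)$ intervals $[\lambda_j,1.05\lambda_j]$.

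Apply Theorem 3.4 at each $\lambda_j$ with parameters $\lfloor N/g\rfloor,\lfloor r/g\rfloor,\lfloor K/g\rfloor$. For these, (1) is at least $cP/g^3$. The direct sum of the resulting matrices, padded with zeros, lies in $\mathcal M(r,K,32g)$ and inherits all their levels. Apply Lemma 3.3 and a union bound. ∎

## 5 Conclusion

For $K\le cN^2/(r^3\log N)$, we have determined the measurement complexity of (P2) on the model of [10] to within a logarithm. Each arbitrarily placed nonzero entry costs about $r^2$ measurements, and a weight of order $(Kr)^{-1/2}$ achieves this.

Two questions remain. For $K\gg N^2/r^3$, the lower bound (1) still holds, but we do not know whether it is tight. Also, most of our examples have widely separated scales. The cost of recovery to a prescribed relative error may be smaller, and we have not determined it.

## A Proof of the lower bound

### A.1 Proof of Lemma 3.3

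Let $M'$ and $Y'$ be the relabelings of $M$ and $Y$. Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A^*$. If $M'$ is recovered with weight $\lambda'$, then by convex optimality some $W\in\partial_{\lambda'}(M')$ lies in that range. Since

$$\|W\|_F^2\le\min\{N,\lambda'^2N^2\}\le2N^2/\Lambda,$$

we obtain

$$\rho^2\le\langle W,\Pi Y'\rangle^2\le\frac{2N^2}{\Lambda}\|\Pi Y'\|_F^2 .$$

The entries of $Y'$ are centered and uncorrelated, with variance $N^{-2}$. Hence $\mathbb E\|\Pi Y'\|_F^2\le p/N^2$, and Markov's inequality finishes the proof. ∎

### A.2 Flat blocks

For $q=4^j$, let $G_q=(I_4-\frac12J_{4,4})^{\otimes j}$. This matrix is symmetric and orthogonal, with entries $\pm q^{-1/2}$. The normalized Walsh vectors, whose entries are also $\pm q^{-1/2}$, form an eigenbasis.

For powers of four $q\le m$, put $F=G_q\otimes\frac qmJ_{m/q,m/q}$. It has $q$ unit singular values, singular vectors with entries $\pm m^{-1/2}$, and entries $\pm\sqrt q/m$. For $\lambda'\ge\lambda$, the matrix $\min\{1,\lambda m/\sqrt q\}F$ lies in $\mathcal B_{\lambda'}$. Taking $Y=F/\sqrt q$ shows that $F$ has level $\rho=\min\{\sqrt q,\lambda m\}$. Thus

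$$\rho^2\Lambda\ge\min\{q\Lambda,\ m^2\}.\tag{2}$$

### A.3 Separating scales

**Lemma A.1** *Let $\Theta$ be a compact interval or a point. Let $\mathcal C\subset\Theta\times\mathbb R^D$ be compact, with nonempty fibers $\mathcal C_\theta$. Suppose that maximizing linear functionals $f_1,\dots,f_n$ over $\mathcal C_\theta$ in succession leaves one point $w^*(\theta)$, which is continuous in $\theta$. For every $\delta>0$ there are $x_1,\dots,x_n>0$ such that, for all $\theta$, every maximizer of $\sum x_kf_k$ over $\mathcal C_\theta$ is within $\delta$ of $w^*(\theta)$.*

*Proof.* Let $\mathcal C^k_\theta$ be the set of $w\in\mathcal C_\theta$ with $f_i(w)=f_i(w^*(\theta))$ for all $i<k$. By downward induction, we find a positive combination $g_k$ of $f_k,\dots,f_n$ such that, for all $\theta$,

$$w\in\mathcal C_\theta^k,\quad g_k(w-w^*(\theta))\ge0\quad\Longrightarrow\quad\|w-w^*(\theta)\|_2<\delta.$$

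For $k=n+1$, take $g_k=0$.

Suppose that $f_k+\varepsilon g_{k+1}$ fails along a sequence $\varepsilon\to0$, at points $(\theta_\varepsilon,w_\varepsilon)$. Put $\Delta_\varepsilon=w_\varepsilon-w^*(\theta_\varepsilon)$. We have $f_k(\Delta_\varepsilon)\le0$, so $g_{k+1}(\Delta_\varepsilon)\ge0$ and $f_k(\Delta_\varepsilon)\to0$. A limit point of $(\theta_\varepsilon,w_\varepsilon)$ then contradicts the property of $g_{k+1}$. The case $k=1$ proves the lemma. ∎

### A.4 Sparse matrices with flat polar factors

**Lemma A.2** *For $n=2^d$, there is an invertible $n\times n$ matrix $Z$ with $\|Z\|_0\le n(2d+1)$ and $\|\operatorname{pol}(Z)\|_\infty\le2/\sqrt n$.*

*Proof.* Let $H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Let $Q(Z)$ be the orthogonal matrix obtained by applying Gram–Schmidt to the columns of $Z$. It is continuous on invertible matrices. It is unchanged when $Z$ is multiplied on the right by an upper triangular matrix with positive diagonal.

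We first show by induction that $Q(Z)$ can be arbitrarily close to $H^{\otimes d}$ with the stated sparsity. For $d=0$, take $Z=(1)$. Given $Z$ with columns $z_1,\dots,z_n$, define $2n\times2$ matrices

$$B_n=z_n\otimes H,\qquad B_\ell=(z_\ell\otimes I_2-\varepsilon B_{\ell+1})H\quad(\ell<n),$$

and set

$$Z'=[\,B_1,\ z_1\otimes I_2,\ \dots,\ z_{n-1}\otimes I_2\,].$$

Since $H^2=I$, we have $z_\ell\otimes I_2=B_\ell H+\varepsilon B_{\ell+1}$. Thus $Z'$ equals $[B_1,\dots,B_n]$ times an upper triangular matrix whose diagonal blocks are $I_2,\varepsilon I_2,\dots,\varepsilon I_2$.

As $\varepsilon\downarrow0$, we have $[B_1,\dots,B_n]\to Z\otimes H$. Hence $Z'$ is invertible for small $\varepsilon$, and

$$Q(Z')\to Q(Z\otimes H)=Q(Z)\otimes H.$$

Also $\|Z'\|_0\le4n+2\|Z\|_0\le2n(2d+3)$. This completes the induction.

Now maximize $f_k(W)=\langle We_k,z_k\rangle$ in succession over $\|W\|\le1$. A unit column of a contraction is orthogonal to all its other columns, so the only point left is $Q(Z)$. By Lemma A.1, $\operatorname{pol}(Z\operatorname{diag}(x))$ is arbitrarily close to $Q(Z)$ for suitable positive $x$. Scaling the columns preserves the support. ∎

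**Lemma A.3** *Suppose that $\lambda^2K\ge100\log N$ and $n_0:=\min\{N^2/\Lambda,\ K/\log N\}\ge16$. Then some $N\times N$ matrix with at most $K$ nonzero entries has a level $\rho$ at $\lambda$ with $\rho^2\ge n_0/32$.*

*Proof.* Let $n$ be the largest power of two not exceeding $n_0/16$, and let $b=\lceil2/(\lambda\sqrt n)\rceil$. Put $S=Z\otimes J_{b,b}$, with $Z$ from Lemma A.2. Its side length is at most $n+2\sqrt n/\lambda\le9N/16$, and

$$\|S\|_0\le(2n+8\lambda^{-2})\cdot3\log N\le K.$$

Its polar factor $\operatorname{pol}(Z)\otimes J_{b,b}/b$ has entries of magnitude at most $\lambda$. For $\lambda'\ge\lambda$, every $W\in\partial_{\lambda'}(S)$ therefore satisfies $\langle W,S\rangle=\|S\|_*$, and so $\langle W,\operatorname{pol}(S)\rangle=n$. Thus $S$ has level $\sqrt n$. ∎

### A.5 Low-rank matrices of high level

We first show that a rank-one objective can force $n$ large entries. For $\theta\in[0.75,0.85]$, set $\theta_1=\sqrt5\,\theta/2$ and $\theta_k=\theta$ for $k\ge2$. Define

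$$\mathcal C_\theta=\{w\in\mathbb R^{n\times(n+1)}:\ \|w\|\le1,\ \ |w_{kj}|\le\theta_k\text{ for all }k,j\}.$$

Write $\sigma_k=(-1)^{k-1}$.

**Lemma A.4** *For every $n$ there is a matrix $xy^T$ such that, for all $\theta\in[0.75,0.85]$, every maximizer of $\langle w,xy^T\rangle$ over $\mathcal C_\theta$ satisfies $\sigma_kw_{kk}\ge1/2$ for all $k\le n$.*

*Proof.* Let $y=(1,\gamma,\dots,\gamma^n)^T$ with $\gamma>0$ small. We maximize the inner products of the rows of $w$ with $y$, in order.

Put $a_0=1$ and $a_k=\theta_k/a_{k-1}$. For $k\ge1$, these numbers alternate between $\theta_1$ and $2/\sqrt5$, so they lie in $[0.8,0.96]$. Let $F_k=\operatorname{span}(e_1,\dots,e_{k-1},y)$, which has dimension $k$. All limits below are as $\gamma\to0$ with $n$ fixed, and they are uniform in $\theta$.

We prove the following by induction on $k$:

- The first $k-1$ rows are forced to be orthonormal vectors $v_1,\dots,v_{k-1}\in F_k$. They are continuous in $\theta$ and satisfy $v_i(i)=\sigma_i\theta_i$.
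- The component of $y$ orthogonal to these rows is nonzero, and its normalization $z_k$ satisfies $z_k(k)\to\sigma_ka_{k-1}$.

Both statements hold for $k=1$.

For $k\le n$, the component of $e_k$ orthogonal to $F_k$ is $-\gamma e_{k+1}+O(\gamma^2)$. Write it as $\beta g_k$, where $g_k\in F_{k+1}$ is a unit vector and $\beta>0$. Then $\beta\to0$ and $g_k\to-e_{k+1}$. Put $\alpha=\sigma_kz_k(k)$, so that $\alpha\to a_{k-1}>\theta_k$.

The admissible $k$th rows are exactly the vectors $v\perp v_1,\dots,v_{k-1}$ with $\|v\|_2\le1$ and $\|v\|_\infty\le\theta_k$. For such $v$, put $u=\langle v,z_k\rangle$ and $s=-\sigma_k\langle v,g_k\rangle$. The objective is a positive multiple of $u$, and

$$\sigma_kv(k)=\alpha u-\beta s.$$

Consider the relaxed problem

$$\max\ u\quad\text{subject to}\quad u^2+s^2\le1,\quad\alpha u-\beta s\le\theta_k .$$

The point $(1,0)$ is infeasible and $\beta>0$. The unique maximizer is therefore the intersection of the line $\alpha u-\beta s=\theta_k$ with the unit circle that has the larger $s$. It is continuous in $\theta$, and $(u,s)\to(a_k,\sqrt{1-a_k^2})$.

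The corresponding row must be the unit vector $v_k=uz_k-\sigma_ksg_k$, which has $v_k(k)=\sigma_k\theta_k$. Its other coordinates have squared sum $1-\theta_k^2<\theta_k^2$. It is thus admissible, and it is the unique optimal row.

Since $s>0$, the new component of $y$ is nonzero, and

$$z_{k+1}=sz_k+\sigma_kug_k .$$

Because $z_k\in F_k$, we have $z_k(k+1)\to0$. Hence $z_{k+1}(k+1)\to\sigma_{k+1}a_k$, which completes the induction.

Fix a sufficiently small $\gamma$ and apply Lemma A.1 with $\delta=1/4$. ∎

**Lemma A.5** *Let $t$ be a power of four with $\lambda\sqrt t\le1/40$ and $2\sqrt t/\lambda\le m$. Some $m\times m$ matrix $X$ of rank $t$ has a level $\rho$ at $\lambda$ with $\rho^2\ge\lambda m\sqrt t/16$.*

*Proof.* Let $b=\lceil3/(8\lambda\sqrt t)\rceil$, so that $b\le0.4/(\lambda\sqrt t)$. Let $n=\lfloor m/(5tb)\rfloor\ge1$. Put $h_1=5b$ and $h_k=4b$ for $k\ge2$.

For $w\in\mathbb R^{n\times(n+1)}$, let $\Phi(w)$ be the block matrix whose $(k,j)$ block is

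$$w_{kj}\,G_t\otimes J_{h_k,b}/\sqrt{h_kb}.$$

It fits in an $m\times m$ matrix. Its nonzero singular values are those of $w$, each repeated $t$ times. In particular, $\Psi=\Phi^*/t$ satisfies $\Psi\Phi=\mathrm{id}$.

For $\lambda'\in[\lambda,1.05\lambda]$, put $\theta=2\lambda'b\sqrt t\in[0.75,0.84]$. Then $\theta_k=\lambda'\sqrt{th_kb}$, so $\Phi(\mathcal C_\theta)\subset\mathcal B_{\lambda'}$.

Conversely, let $W\in\mathcal B_{\lambda'}$. Then $\langle\Psi(W),w\rangle\le\|\Phi(w)\|_*/t=\|w\|_*$ for all $w$. Summing over a block gives $|\Psi(W)_{kj}|\le\theta_k$. Therefore $\Psi(\mathcal B_{\lambda'})=\mathcal C_\theta$.

Take $X=\Phi(xy^T)$, with $xy^T$ from Lemma A.4. If $W\in\partial_{\lambda'}(X)$, then $\Psi(W)$ maximizes $\langle\cdot,xy^T\rangle$ over $\mathcal C_\theta$. The unit matrix $Y=\Phi(\sum_k\sigma_ke_ke_k^T)/\sqrt{tn}$ consequently satisfies $\langle W,Y\rangle\ge\sqrt{tn}/2$. Finally, $tn\ge m/(10b)\ge\lambda m\sqrt t/4$. ∎

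### A.6 Hiding a matrix inside the model

The matrix in Lemma A.5 need not be uniformly bounded. We realize it as a Schur complement.

**Lemma A.6** *Suppose that $\|\operatorname{pol}(A)\|_\infty<\lambda$, that the columns of $B$ lie in the column space of $A$, and that the rows of $C$ lie in its row space. If $X$ has level $\rho$ at $\lambda$, then for all small $\varepsilon>0$ the matrix*

$$M_\varepsilon=\begin{pmatrix}A&\varepsilon B\\ \varepsilon C&\varepsilon^2(CA^\dagger B+X)\end{pmatrix}$$

*has level $\rho/2$ at $\lambda$.*

*Proof.* Write $M_\varepsilon=A_\varepsilon+\varepsilon^2(0\oplus X)$. The matrix $A_\varepsilon$ has the rank of $A$ and tends to $A\oplus0$. Let $P_\varepsilon,Q_\varepsilon$ project onto its column and row spaces.

Take any sequence $\varepsilon\to0$, weights $\lambda_\varepsilon\to\lambda'$ in $[\lambda,1.05\lambda]$, and $W_\varepsilon\in\partial_{\lambda_\varepsilon}(M_\varepsilon)$ whose lower right blocks converge to some $Z$. By compactness, it suffices to prove that $Z\in\partial_{\lambda'}(X)$. Clearly $Z\in\mathcal B_{\lambda'}$.

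Fix $Z'\in\mathcal B_{\lambda'}$ and $0<\kappa<1$, and put

$$W'_\varepsilon=\operatorname{pol}(A_\varepsilon)+\kappa(I-P_\varepsilon)(0\oplus Z')(I-Q_\varepsilon).$$

This is a contraction, and it tends to $\operatorname{pol}(A)\oplus\kappa Z'$. So it eventually lies in $\mathcal B_{\lambda_\varepsilon}$, and then $\langle W_\varepsilon-W'_\varepsilon,M_\varepsilon\rangle\ge0$.

On the other hand, $\langle W'_\varepsilon,A_\varepsilon\rangle=\|A_\varepsilon\|_*\ge\langle W_\varepsilon,A_\varepsilon\rangle$. It follows that $\langle W_\varepsilon-W'_\varepsilon,0\oplus X\rangle\ge0$. In the limit, $\langle Z,X\rangle\ge\kappa\langle Z',X\rangle$. Now let $\kappa\to1$. ∎

**Lemma A.7** *Let $t\le q\le m$ be powers of four with $N/16<m\le N/4$. Let $w$ be a positive integer with $tw\le m$, and suppose that*

$$\max\{\sqrt q/m,\ (mw)^{-1/2}\}\le\lambda/2 .$$

*If an $m\times m$ matrix $X$ of rank at most $t$ has level $\rho$ at $\lambda$, then some member of $\mathcal M(q+t,\ 2twm/q,\ 16)$ has level $\rho/2$ at $\lambda$.*

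*Proof.* We build the block $A$ on $\mathbb R^q\oplus\mathbb R^t\oplus\mathbb R^t$ and then embed it.

Let $E$ consist of the first $t$ columns of $I_q$. Let $G'$ have the same Walsh eigenvectors and eigenvalue signs as $G_q$, but eigenvalues of distinct magnitudes. Let $D$ be a $t\times t$ diagonal matrix with distinct positive entries. For $\delta,\eta>0$, put

$$U=\begin{pmatrix}I_q\\ \delta E^T\end{pmatrix},\qquad \bar E=\begin{pmatrix}E\\0\end{pmatrix},\qquad L_1=UG'U^T+\eta^2(0\oplus D),\qquad A_1=\begin{pmatrix}L_1&\eta\bar E\\ \eta\bar E^T&0\end{pmatrix}.$$

The matrix $L_1$ is congruent to $G'\oplus\eta^2D$, so it is invertible. The kernel of $UG'U^T$ has an orthonormal basis given by the columns of

$$V=(1+\delta^2)^{-1/2}\begin{pmatrix}-\delta E\\I_t\end{pmatrix}.$$

We take the limit $\eta\to0$ first, and then $\delta\to0$.

*Singular vectors of $L_1$.* As $\eta\to0$, $q$ eigenpairs converge to the nonzero eigenpairs of $UG'U^T$. As $\delta\to0$, these converge to the eigenpairs of $G'$.

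We have $V^T(0\oplus D)V=D/(1+\delta^2)$. By first-order perturbation theory, the other $t$ eigenvalues are $\eta^2(D_{ii}/(1+\delta^2)+o(1))$, and their eigenvectors tend to the columns of $V$. Thus the singular values of $L_1$ are simple. In the iterated limit, its singular vectors are the Walsh vectors of the first summand and the coordinate vectors of the second.

*Polar factor of $A_1$.* Write $A_1=A^{(0)}+\eta A^{(1)}+O(\eta^2)$, where $A^{(0)}=UG'U^T\oplus0$. Every limit point of $\operatorname{pol}(A_1)$ as $\eta\to0$ maximizes $\langle\cdot,A^{(0)}\rangle$ over contractions. Among those maximizers, it maximizes $\langle\cdot,A^{(1)}\rangle$.

In the basis given by $V$ and the third summand, the compression of $A^{(1)}$ to $\ker A^{(0)}$ is

$$-\frac{\delta}{\sqrt{1+\delta^2}}\begin{pmatrix}0&I_t\\I_t&0\end{pmatrix}.$$

This is invertible, so the limit point is unique and orthogonal. In particular, $A_1$ is invertible for small $\eta$. In the iterated limit,

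$$\operatorname{pol}(A_1)\to G_q\oplus\begin{pmatrix}0&-I_t\\-I_t&0\end{pmatrix}.\tag{3}$$

*Change in the inverse.* Let $(A_1^{-1})_{11}$ be the leading $(q+t)\times(q+t)$ block of $A_1^{-1}$. The identity $A_1^{-1}A_1=I$ gives $(A_1^{-1})_{11}\bar E=0$. Hence $\Delta=L_1^{-1}-(A_1^{-1})_{11}$ satisfies $\Delta\bar E=L_1^{-1}\bar E$, and $\operatorname{rank}\Delta\ge t$.

*Embedding.* Define an isometry $\iota$ into $\mathbb R^{3m}$ by sending the three summands into three disjoint groups of $m$ coordinates:

- The first standard basis goes to normalized indicators of $q$ disjoint sets of size $m/q$.
- The second goes to $t$ normalized Walsh vectors.
- The third goes to normalized indicators of $t$ disjoint sets of size $w$.

Put $A=\iota A_1\iota^T$ and $L_0=\iota(L_1\oplus0)\iota^T$. Then $S_0=A-L_0$ has $2twm/q$ nonzero entries.

After embedding, the nonzero entries of the limit (3) have magnitude $\sqrt q/m$ or $(mw)^{-1/2}$. The limiting singular vectors of $L_0$ have entries of magnitude at most $m^{-1/2}<4/\sqrt N$. We may therefore fix $\delta$, and then $\eta$, so that $\|\operatorname{pol}(A)\|_\infty<\lambda$ and the singular vectors of $L_0$ have entries strictly below $4/\sqrt N$ in magnitude.

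Since $\operatorname{rank}\Delta\ge\operatorname{rank}X$, there are $B$ and $C$ with

$$C(L_0^\dagger-A^\dagger)B=X,$$

where the columns of $B$ and of $C^T$ lie in the range of $L_0$. That range is contained in the range of $A$. The matrix of Lemma A.6 now equals

$$M_\varepsilon=\begin{pmatrix}L_0&\varepsilon B\\ \varepsilon C&\varepsilon^2CL_0^\dagger B\end{pmatrix}+(S_0\oplus0).$$

The first term has rank $q+t$ and tends to $L_0\oplus0$, whose nonzero singular values are simple. For small $\varepsilon$, its singular vectors are therefore bounded by $4/\sqrt N$ as well. Pad $M_\varepsilon$ from size $4m$ to size $N$ and apply Lemma A.6. ∎

### A.7 Proof of Theorem 3.4

Let $m$ be the largest power of four not exceeding $N/4$.

Use a flat block of side $m$ as $L$, with $q$ the largest power of four not exceeding $\min\{r,m\}$. By (2), this gives $\rho^2\Lambda\ge c\min\{r\Lambda,N^2\}$. Alternatively, use a flat block as $S$, with rank and side both equal to the largest power of four not exceeding $\sqrt K$. This gives $\rho^2\Lambda\ge K/16$.

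We may therefore assume that $P\ge C_0\max\{r\Lambda,K\}$, where $C_0=2000$. Since $\Lambda\ge N$, both $Kr^2$ and $N\sqrt{Kr/\log N}$ are then at least $P/2$. Together with $P\le N^2$, this yields

$$r\Lambda\le\frac{N^2}{C_0},\qquad \frac{Kr}{\Lambda}\ge\frac{C_0}2,\qquad r^2\ge\frac{C_0}2,\qquad\frac K{\log N}\ge\frac{C_0P}{4N}\ge\frac{C_0^2r}{4}.\tag{4}$$

*Case 1: $\lambda^2K\ge100\log N$.* By (4), Lemma A.3 applies. It gives

$$\rho^2\Lambda\ge\tfrac1{32}\min\{N^2,\ NK/\log N\}\ge P/32 .$$

*Case 2: $\lambda^2K<100\log N$.* Let $q$ be the largest power of four not exceeding $r/2$. Let $t$ be the largest power of four not exceeding $\min\{q,\ Kr/(80\Lambda)\}$. Both exist by (4), and $r/8<q\le m$.

Put $w=\lceil4/(\lambda^2m)\rceil$, so that $4\lambda^{-2}\le mw\le5\Lambda$. From (4),

$$tw\le\frac{5r\Lambda}m\le m,\qquad \frac{\sqrt q}m\le\frac{16}{\sqrt{C_0\Lambda}}\le\frac\lambda2,\qquad \lambda^2t\le\frac{400}{C_0^2}\le\frac1{1600}.$$

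Thus Lemmas A.5 and A.7 apply. The resulting matrix lies in $\mathcal M(r,K,16)$, because $q+t\le r$ and $2twm/q\le80t\Lambda/r\le K$.

Using $\lambda\sqrt\Lambda\ge1$ and $\Lambda\ge K/(100\log N)$, we obtain

$$\rho^2\Lambda\ge c\,\lambda\Lambda N\sqrt t\ge c\,N\sqrt{t\Lambda}\ge c'N\sqrt{\min\{r\Lambda,Kr\}}\ge c''N\sqrt{Kr/\log N}\ge c''P/2 .$$

In every case, the probability bound follows from Lemma 3.3. ∎

## B Proof of the upper bound

### B.1 A certificate for a different decomposition

For a matrix $L_*$ with reduced SVD $U_*\Sigma_*V_*^T$, let $T$ be the tangent space $\{U_*X+X'V_*^T\}$. Its orthogonal complement $T^\perp$ consists of the matrices $Z$ with $U_*^TZ=0$ and $ZV_*=0$.

**Lemma B.1** *Under the conditions on $K$ and $\lambda$ in Theorem 3.5, every $M\in\mathcal M(r,K,\mu)$ has a decomposition $M=L_*+S_*$ with $\operatorname{rank}L_*\le r$ and with $S_*$ supported on a set $\Omega$ of size at most $121\mu rK$. Moreover, there is a matrix $W$ such that:*

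1. *$W-\operatorname{pol}(L_*)$ lies in $T^\perp$ and has Frobenius norm at most $1/2$;*
2. *$\|W\|_\infty\le\lambda$, $\langle W,S_*\rangle=\lambda\|S_*\|_1$, and $|W_{ij}|\le\lambda/2$ off $\Omega$.*

*Proof.* Write $M=L+S$ as in Definition 3.1, and put $\nu=\mu r/N$. The rows of the singular vector matrices of $L$ have squared norm at most $\nu$. The condition on $K$ says that $\lambda\ge100\nu$. If $L=0$, the factors below are empty and the argument is unchanged.

*Step 1: heavy rows and columns.* Call a row or column *heavy* if it contains more than $d=1/(60\nu)$ nonzero entries of $S$, and *light* otherwise. There are at most $h=60\nu K$ heavy rows and at most $h$ heavy columns, and $\nu h\le1/2$.

Let $\mathcal H$ be the set of entries in a heavy row or column. Then $|\mathcal H|\le120\mu rK$. Put $\Omega=\mathcal H\cup\operatorname{supp}S$, and order the light indices first.

Deleting the heavy rows from a singular vector matrix of $L$ leaves a matrix whose Gram matrix is at least $I/2$. The light block of $L$ can therefore be written $U_0\Sigma_0V_0^T$. Here $\Sigma_0$ is invertible, and $U_0,V_0$ have orthonormal columns and squared row norms at most $2\nu$.

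*Step 2: optimizing the heavy entries.* Among the matrices

$$\widetilde U\Sigma_0\widetilde V^T,\qquad \widetilde U=\begin{pmatrix}U_0\\A\end{pmatrix},\quad\widetilde V=\begin{pmatrix}V_0\\B\end{pmatrix},$$

choose $L_*$ to minimize $\|L_*\|_*+\lambda\|M-L_*\|_1$. A minimizer exists, because the objective is continuous and coercive in $(A,B)$. The matrix $S_*=M-L_*$ agrees with $S$ on the light block, so it is supported on $\Omega$.

The rank is constant on this family, so the nuclear norm is differentiable along it, with gradient $W_*=\operatorname{pol}(L_*)$. The available first-order variations of $L_*$ form a linear space supported on $\mathcal H$. First-order optimality gives a matrix $F$ supported on $\mathcal H$ such that $W_*-F$ is orthogonal to this space. Here $\|F\|_\infty\le\lambda$, and $F=\lambda\operatorname{sign}(S_*)$ on $\mathcal H\cap\operatorname{supp}S_*$.

The orthogonality means that, for some $X_1$ and $X_2$,

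$$(W_*-F)\widetilde V=\begin{pmatrix}X_1\\0\end{pmatrix},\qquad \widetilde U^T(W_*-F)=\begin{pmatrix}X_2&0\end{pmatrix}.\tag{5}$$

Put $f=\|F\|_F$. Then $f\le\lambda\sqrt{120\mu rK}<1/36$.

The matrices $V_*$ and $\widetilde V$ have the same range. By (5), the heavy rows of $U_*=W_*V_*$ therefore equal those of $FV_*$. Their squared Frobenius norm is $\sum_i a_i^2/(1+a_i^2)$, where the $a_i$ are the singular values of $A$. This sum is at most $f^2$. The same holds for $B$, so

$$\|A\|_F,\ \|B\|_F\le2f,\qquad \|\widetilde U\|,\ \|\widetilde V\|,\ \|X_1\|,\ \|X_2\|\le2 .$$

*Step 3: extending $F$ to the light block.* By (5), $U_0^TX_1=X_2V_0$. Define

$$\Gamma=X_1V_0^T+U_0X_2-U_0U_0^TX_1V_0^T$$

on the light block, and extend it by zero. Then $\Gamma V_0=X_1$ and $U_0^T\Gamma=X_2$ on that block. Hence $\Xi=W_*-F-\Gamma$ lies in $T^\perp$.

The matrix $U_*$ equals $\widetilde U$ times a contraction, so the light rows of $W_*$ have norm at most $\sqrt{2\nu}$. A light row of $F$ has at most $h$ nonzero entries, all in heavy columns. Each row of $X_1$ thus has norm at most $2\sqrt{2\nu}+2f\lambda\sqrt h$, and the same holds for each column of $X_2$. Since $2\nu h\le1$,

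$$\|\Gamma\|_\infty\le2(4\nu+2f\lambda)+4\nu\le\lambda/4 .$$

The matrix

$$\widetilde\Gamma=\begin{pmatrix}(I-U_0U_0^T)X_1\\0\end{pmatrix}\widetilde V^T+\widetilde U\begin{pmatrix}X_2&0\end{pmatrix}$$

lies in $T$, and $\|\widetilde\Gamma-\Gamma\|_F\le2\|A\|_F+2\|B\|_F\le8f$. Now $\Xi$ is the projection of $\widetilde\Gamma-\Gamma-F$ onto $T^\perp$. Hence $\|\Xi\|_F\le9f\le1/4$.

*Step 4: matching the remaining signs.* This step follows [3, 5]. Let $\Omega_0$ be the support of $S$ in the light block. On that block, put $P_0=U_0U_0^T$, $Q_0=V_0V_0^T$ and

$$\mathcal P(E)=P_0E+EQ_0-P_0EQ_0.$$

If $E$ is supported on $\Omega_0$, then $\|E\|\le d\|E\|_\infty$. Each of the three terms then has entries at most $2\nu d\|E\|_\infty$ in magnitude, so $\|\mathcal P(E)\|_\infty\le\|E\|_\infty/10$. By the contraction principle, the equation

$$E=\big(\lambda\operatorname{sign}(S)-\Gamma+\mathcal P(E)\big)\big|_{\Omega_0}$$

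has a solution with $\|E\|_\infty\le2\lambda$.

Set $W=F+\Gamma+E-\mathcal P(E)$. It equals $F$ on $\mathcal H$ and $\lambda\operatorname{sign}(S)$ on $\Omega_0$. Elsewhere its entries are at most $\lambda/4+\lambda/5$ in magnitude. This proves the second property.

The matrix $E-\mathcal P(E)=(I-P_0)E(I-Q_0)$, extended by zero, lies in $T^\perp$. Its Frobenius norm is at most $2\lambda\sqrt K\le1/200$. Since $W-W_*=-\Xi+E-\mathcal P(E)$, the first property follows. ∎

### B.2 Stable recovery

Let $H=\widehat L+\widehat S-M$. Let $E_1$ be the projection of $\widehat L$ onto $T^\perp$, and let $E_2$ be the restriction of $\widehat S$ to the complement of $\Omega$.

By Lemma B.1, $W+\frac12\operatorname{pol}(E_1)$ is a contraction, and $W+\frac\lambda2\operatorname{sign}(E_2)$ has entries of magnitude at most $\lambda$. Hence

$$\|\widehat L\|_*+\lambda\|\widehat S\|_1\ge\langle W,M+H\rangle+\tfrac12\big(\|E_1\|_*+\lambda\|E_2\|_1\big).$$

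The pair $(L_*,S_*)$ is feasible for (P2), with objective value $\langle W,M\rangle$. Therefore

$$\|E_1\|_*+\lambda\|E_2\|_1\le2\|W\|_F\|H\|_F\le3\sqrt r\,\|H\|_F .$$

We finish with the block argument of [2, 7]. Let $R=576r$ and $R'=\lceil R/\lambda^2\rceil=O(\mu Kr^2)$. Split $E_1$ into blocks of rank at most $R$ by decreasing singular values. Split $E_2$ into blocks of at most $R'$ entries by decreasing magnitude.

Omit the first block of each. The Frobenius norms of the remaining blocks sum to at most

$$\frac{\|E_1\|_*}{\sqrt R}+\frac{\|E_2\|_1}{\sqrt{R'}}\le\frac18\|H\|_F .$$

Subtracting these remaining blocks from $H$ leaves a matrix of rank at most $2r+R$ plus a matrix with at most $|\Omega|+R'$ nonzero entries. The isometry assumption gives

$$2\epsilon\ge\|\mathcal A(H)\|_2\ge\Big(\frac12\cdot\frac78-\frac32\cdot\frac18\Big)\|H\|_F=\frac14\|H\|_F .$$

### B.3 Gaussian operators

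The required isometry is a direct consequence of two known results.

- The covering bound of Zhang and Kileel [13, Theorem 2.6 and Lemma 2.15(c)] applies to the nonzero values of a quadratic polynomial map $\mathbb R^k\to\mathbb R^{N^2}$, normalized to unit length. It implies that the logarithm of their $\delta$-covering number is at most $Ck\log(N/\delta)$ for $0<\delta\le1$. For $k>N^2$, this bound holds for the whole sphere.
- The matrix deviation inequality [9, Section 9.1] applies to any subset of the unit sphere with Gaussian width $\omega$. For $u\ge1$, with probability at least $1-2e^{-u^2}$, it bounds $\big|\|\mathcal A(X)\|_2-1\big|$ on that set by $C(\omega+u)/\sqrt p$.

Fix a support of size $K'$. The sums of a matrix of rank at most $R$ and a matrix with that support form the image of a quadratic map in $k=2NR+K'$ variables. Dudley's inequality and the covering bound give $\omega\le C\sqrt{k\log N}$.

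Take $u=c\sqrt p$ and a union bound over at most $N^{2K'}$ supports. When $p\ge C(NR+K')\log N$, the operator $\mathcal A$ is an $(R,K')$-isometry with probability at least $1-2e^{-cp}$. This completes the proof of Theorem 3.5. ∎
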